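# Convex Surrogates under Output Regularity Assumptions: When Is Reduced-Rank Regression Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-rank regression turns a structured prediction problem into a least-squares problem with $p$ outputs. The price is an excess risk that persists with unlimited data. We determine how far this price can be lowered by any convex loss in dimension $p$ and any decoder, both chosen with full knowledge of the distribution. For kernel-induced losses on $N\gtrsim p^4$ outputs, we prove upper and lower bounds for arbitrary spectra of the signal and the noise. When these spectra decay as $j^{-s}$ and $j^{-e}$, the bounds match, and the optimal worst-case excess risk is of order
$$p^{-\max(s,\,e+1)/2}\sqrt{\min(p,\log N)}.$$
It follows that the projection of Brogat-Motte et al. (2022) is optimal among all convex surrogates exactly when $s\ge e+1$ and $N$ is at least exponential in $p$. The lower bound rests on an information inequality for minimizers of convex functions.

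## 1 Introduction

Structured outputs such as label sets, images or molecules are commonly predicted through a surrogate problem. One minimizes a convex risk over vector-valued functions, then decodes the predicted vector into an output (Weston et al., 2003; Brouard et al., 2016; Ciliberto et al., 2016). The dimension of this vector is the number of scalar functions to be learned, and it drives the cost of decoding.

Brogat-Motte et al. (2022) lower the dimension by adapting the surrogate to the distribution. They project the embedded outputs onto an estimate of the $p$ leading eigenvectors of the signal covariance $M$. Their bound adds a statistical term to a reconstruction term proportional to $\operatorname{Tr}(M^\alpha)^{1/2}\mu_{p+1}(M)^{(1-\alpha)/2}$. The second term dictates how large $p$ must be, and therefore limits the computational gain.

We ask how much this term can be improved at a given dimension. We allow a different subspace, a different convex loss and a nonlinear decoder, all tailored to the distribution. We obtain three results.

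The first and main result is a lower bound. We construct problems on which every convex surrogate of dimension $p$ has a large excess risk. The problem is fixed before the surrogate, so the bound covers surrogates learned from any amount of data. Counting dimensions is not enough, because one real number can encode the optimal prediction. We show that convexity prevents such an encoding.

The second result is a matching surrogate. It combines least squares with quantile regression, and it benefits from the decay of the noise covariance $E$ as well as that of $M$. Together, the two bounds show that the relevant spectrum is
$$\min\{\mu_j(M),\ \mu_j(E)/p\}.$$

The third result places reduced-rank regression on this scale. Brogat-Motte et al. single out a concentrated signal and a diffuse noise as the setting that favors their method over ridge regression. Against all convex surrogates of the same dimension, this principle has a sharp threshold: the signal must decay faster than the noise by a full power of $j$.

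**Outline.** Section 2 defines the quantity under study and the matching surrogate. Section 3 states the bounds, and Section 4 applies them to reduced-rank regression. Appendix A contains the proofs.

## 2 Problem Setting and Proposed Surrogate

We first recall kernel-induced losses and define the floor of a surrogate. We then review earlier work and describe our construction.

**Structured prediction with a kernel-induced loss.** A *problem* $\rho$ consists of an input space $\mathcal X$, a finite output set $\mathcal Z$, an embedding $\psi$ of $\mathcal Z$ into a Hilbert space $\mathcal Y$, and a distribution on $\mathcal X\times\mathcal Z$. We take $\|\psi(z)\|=1$, as for Gaussian output kernels, and $\mathcal Y=\operatorname{span}\psi(\mathcal Z)$. The loss is $\|\psi(z)-\psi(z')\|^2$. Set
$$h^*(x)=\mathbb E[\psi(z)\mid x],\quad \epsilon=\psi(z)-h^*(x),\quad M=\mathbb E[h^*(x)\otimes h^*(x)],\quad E=\mathbb E[\epsilon\otimes\epsilon].$$
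We write $\mu_j(\cdot)$ for eigenvalues in decreasing order, and call $\langle h^*(x),\psi(z)\rangle$ the *score* of $z$. The excess risk of $f:\mathcal X\to\mathcal Z$ is
$$\mathcal E(f)=2\,\mathbb E\Big[\max_z\langle h^*(x),\psi(z)\rangle-\langle h^*(x),\psi(f(x))\rangle\Big].\tag{1}$$
If $f(x)$ maximizes $\langle y(x),\psi(z)\rangle$ over $z$, for some $y:\mathcal X\to\mathcal Y$, then
$$\mathcal E(f)\le4\,\mathbb E\max_z|\langle y(x)-h^*(x),\psi(z)\rangle|.\tag{2}$$
The same inequality holds conditionally on $x$.

**Convex surrogates.** A *convex surrogate of dimension $p$* consists of a convex set $\mathcal U\subset\mathbb R^p$, a loss $L:\mathcal U\times\mathcal Z\to[0,\infty)$ that is convex in its first argument, and a decoder $d:\mathcal U\to\mathcal Z$. All maps are measurable, and no further regularity is required. For $g:\mathcal X\to\mathcal U$, let $R_L(g)=\mathbb E L(g(x),z)$. The *floor* of the surrogate is
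$$\mathcal F(L,d)=\lim_{\eta\downarrow0}\ \sup\big\{\mathcal E(d\circ g):\ R_L(g)\le\inf R_L+\eta\big\}.$$
It is the smallest constant term that a comparison inequality between $\mathcal E(d\circ g)$ and $R_L(g)-\inf R_L$ can have. We write $\mathcal F_p(\rho)$ for the infimum of the floors of all convex surrogates of dimension $p$.

The *reduced-rank surrogate* is $L(u,z)=\|u-P\psi(z)\|^2$ on the range of $P$, where $P$ projects onto $p$ leading eigenvectors of $M$. Its decoder returns the output whose embedding is nearest to $u$. The estimator of Brogat-Motte et al. (2022) is ridge regression for this loss, with $P$ estimated from the data.

**Related works on the dimension of surrogates.** Ramaswamy and Agarwal (2016) introduced the convex calibration dimension, the least dimension that allows consistency for every distribution. Their lower bound, like that of Finocchiaro et al. (2021), uses the fact that level sets of a convex minimizer contain flats of codimension at most $p$. This fact is also our starting point. Zhang (2026a,b) recently proved lower bounds of this type for the $F_1$ and Jaccard losses, and gave low-dimensional approximate surrogates for the latter. These lower bounds show that each surrogate fails for some distribution. They do not bound the average error under a distribution fixed in advance.

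The floor is a distribution-dependent version of the level of consistency of Osokin et al. (2017). Struminsky et al. (2018) and Nueve et al. (2024) analyze inconsistent quadratic surrogates. Upper bounds for compressed outputs appear in Hsu et al. (2009), Zhang and Scott (2023) and El Ahmad et al. (2024). We know of no published lower bound on the floor of general convex surrogates that may depend on the distribution.

**Proposed surrogate.** Let $q=\lfloor p/3\rfloor\ge1$, and number the outputs $1,\dots,|\mathcal Z|$ in any order. Define
$$\Xi=M(M+E/q)^\dagger,\qquad\Sigma=M-\Xi M.$$
Let $\Pi$ project onto $q$ leading eigenvectors of $\Sigma$, with $\Pi=I$ if $\dim\mathcal Y\le q$, and let $\Pi^\perp=I-\Pi$. Independently draw levels $t_1,\dots,t_q$ uniform on $(0,1)$ and a matrix $\Gamma:\mathcal Y\to\mathbb R^q$ with independent $N(0,1/q)$ entries. On $\operatorname{ran}\Pi\times\mathbb R^q\times\mathbb R^q$, set
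$$L((u,u',u''),z)=\|u-\Pi\psi(z)\|^2+\|u'-\Gamma\Pi^\perp\psi(z)\|^2+\sum_{i=1}^q\big[t_i(z-u_i'')_++(1-t_i)(u_i''-z)_+\big].\tag{3}$$
The decoder rounds each $u_i''$ to the nearest output $\hat z_i$ and computes
$$v=\Pi^\perp\Xi\,\frac1q\sum_{i=1}^q\psi(\hat z_i),\qquad y=u+v+\vartheta\,\Gamma^*(u'-\Gamma v).\tag{4}$$
It returns a maximizer of $\langle y,\psi(z)\rangle$. Here $\vartheta=1$ if $16\log|\mathcal Z|\le q$, and $\vartheta=0$ otherwise.

**Remark 1.** Quantiles at random levels are independent draws from the conditional law of $z$. The last term of (3) therefore carries out Maurey's sampling argument (Pisier, 1981) by convex minimization. Vectors of quantiles were used as surrogates by Agarwal and Agarwal (2015). Treating leading directions exactly and sketching the rest is familiar from trace estimation (Meyer et al., 2021).

## 3 Theoretical Analysis

Section 3.1 describes the class of problems, and Section 3.2 bounds its optimal floor. Section 3.3 specializes the bounds to polynomial spectra.

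### 3.1 Assumptions

Fix an integer $N\ge2$ and two nonnegative, nonincreasing sequences $(m_j)$ and $(\nu_j)$, with $\nu_1=1$.

**Assumption 1 (number of outputs).** $|\mathcal Z|\le N$.

**Assumption 2 (signal spectrum).** $\mu_j(M)\le m_j$ for all $j$.

**Assumption 3 (noise spectrum).** $\mu_j(E)\le\nu_j$ for all $j$.

Since $\operatorname{Tr}M+\operatorname{Tr}E=1$, the two sequences cannot both be arbitrarily small. The convention $\nu_1=1$ leaves one noise direction free to carry the remaining variance. We study
$$\mathcal F_p^*=\sup\{\mathcal F_p(\rho):\ \rho\text{ satisfies Assumptions 1–3}\}.$$
The supremum ranges over embeddings as well as distributions. The surrogate is chosen after the problem.

### 3.2 Main Result

Define
$$T_p(a,b)=\min\Big\{\frac1p,\ \sum_{a<j\le b}\min\Big(m_j,\frac{\nu_j}p\Big)\Big\}.$$

**Theorem 1 (Optimal floor).** *There are absolute constants $B,\kappa_1,\kappa_2>0$ such that, for all $p\ge3$ and $N\ge(2Bp)^4$,*
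$$\kappa_1\min\Big(1,\frac{\log N}p\Big)\,T_p(Bp,N^{1/4})\ \le\ (\mathcal F_p^*)^2\ \le\ \kappa_2\min\Big(1,\frac{\log N}p\Big)\,T_p(p/3,N).$$
*The upper bound holds for every $N\ge2$ and is achieved by the surrogate (3)–(4).*

Apart from constants, the two sides differ only in the range of summation. When the number of outputs is unrestricted, both sums run to infinity, so the theorem determines the floor for all spectra up to a constant factor in the dimension. Each direction beyond the first $p$ costs the smaller of its signal variance and the variance of an average of $p$ noisy observations. Decoding lowers the total further only when $\log N$ is small compared with $p$.

*Sketch of the proof.* For the lower bound, we let the conditional law of the output depend affinely on $x\in[-1,1]^D$, with $D=Bp$. After smoothing, the level sets of the surrogate minimizer are flats. These flats stay disjoint in the much larger cube $(-B,B)^D$, and convexity controls how fast they spread apart. A volume comparison then shows that the minimizer carries only $O(p\log B)$ nats about a sign vector hidden in $x$ (Lemma 2).

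Next we restrict the sign vector to a random code, whose words become outputs. Convex surrogates form an infinite-dimensional family, but the posterior of $x$ given one value of a minimizer has at most $D^3$ parameters (Lemma 3). A union bound over posteriors yields a single code that no surrogate can decode (Lemma 4). This step adapts soft covering (Wyner, 1975; Cuff, 2016). Orthogonal copies of the construction fit the prescribed spectra.

For the upper bound, $\Sigma$ is the second moment of the part of $h^*$ that the quantiles miss. It is dominated by both $M$ and $E/q$.

**Remark 2 (Exact minimizers).** The lower bound does not depend on choosing bad approximate minimizers. Suppose $\mathcal U=\mathbb R^p$ and the conditional surrogate risk has a unique minimizer $g^*(x)$ at each input. Then the bound holds for $\mathcal E(d\circ g^*)$ itself, for every measurable decoder.

### 3.3 Polynomial Eigenvalue Decay Rates

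From now on, $\asymp$ hides constants that depend only on $s$ and $e$.

**Corollary 1 (Polynomial spectra).** *Let $m_j=j^{-s}$ and $\nu_j=j^{-e}$ with $s,e>1$, and put $\bar s=\max(s,e+1)$. For $p\ge3$ and $N\ge(2Bp)^4$,*
$$\mathcal F_p^*\asymp p^{-\bar s/2}\sqrt{\min(p,\log N)}.$$

**Comparison with unrestricted spectra.** For $m_j=\nu_j=1$, both values of $T_p$ in Theorem 1 equal $1/p$. The optimal floor is then of order $\sqrt{\min(p,\log N)}/p$. Output regularity thus improves it by a factor of order $p^{(\bar s-2)/2}$.

**Consequence for least-squares regression.** By (2), any reconstruction $y(g(x))$ of $h^*(x)$ yields a predictor with excess risk at most $4\,\mathbb E\|y(g(x))-h^*(x)\|$. With $N$ unrestricted, no convex surrogate of dimension $p$ can therefore guarantee an $L^2$ reconstruction error of smaller order than $p^{-(\bar s-1)/2}$, even with a nonlinear map $y$.

## 4 Application to Reduced-Rank Regression

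We now compare the reduced-rank surrogate with the optimum, for the spectra of Corollary 1. Let $\mathcal F_p^{\rm rr}$ be its worst-case floor under Assumptions 1–3.

**Proposition 1 (Floor of the projection).** *If $N\ge12p$, then $\mathcal F_p^{\rm rr}\asymp p^{-(s-1)/2}$. Changing the decoder does not improve this order.*

Dividing by the rate of Corollary 1 gives the following.

**Corollary 2 (Largest possible gain).** *For $p\ge3$ and $N\ge(2Bp)^4$,*
$$\frac{\mathcal F_p^{\rm rr}}{\mathcal F_p^*}\asymp p^{(e+1-s)_+/2}\sqrt{\max\Big(1,\frac p{\log N}\Big)}.$$
*As $p\to\infty$, this ratio stays bounded if and only if $s\ge e+1$ and $p=O(\log N)$.*

Table 1 gives the dimension at which the floor falls to $n^{-1/4}$. Up to a logarithm, this is the order of the statistical term of Brogat-Motte et al. (2022) with $n$ samples.

| Surrogate | Worst-case floor | Dimension for a floor of $n^{-1/4}$ |
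|---|---|---|
| Reduced-rank | $p^{-(s-1)/2}$ | $n^{1/(2s-2)}$ |
| Best convex | $p^{-\bar s/2}\sqrt{\min(p,\log N)}$ | $\min\{n^{1/(2\bar s-2)},\ (n\log^2N)^{1/(2\bar s)}\}$ |

*Table 1. Exact orders, when $N$ exceeds a large multiple of the fourth power of the dimension.*

**Remark 3 (The other regularity assumptions).** Brogat-Motte et al. also assume that $h^*=H\phi$ with $H$ Hilbert–Schmidt, an output source condition with exponent $\beta$, and a diffuse noise condition. These do not remove the lower bound of Corollary 1. It holds on a problem with
$$\|\phi\|\le1,\quad\|H\|_{\rm HS}\le1,\quad HH^*\preceq4M^{1-\beta}\ \text{ for all }\beta\in[1/s,1],\quad 2^{-e-2}M^{e/s}\preceq E.$$
Two differences from their setting remain. Our operators have finite rank, since $\mathcal Z$ is finite. Our noise also depends on $x$, a case they discuss in their appendix.

**Take-home message.** If $s\ge e+1$ and there are exponentially many outputs, no convex surrogate of the same dimension improves the worst-case floor of the projection by more than a constant. Otherwise, Corollary 2 gives the whole available gain. Its first factor is obtained from quantiles and its second from sketching.

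## 5 Conclusion

We bounded the best floor of a $p$-dimensional convex surrogate in terms of the signal spectrum, the noise spectrum and the number of outputs. For polynomial spectra the bounds match, and they identify when reduced-rank regression is optimal.

Two questions remain open. The lower bound requires $N\gtrsim p^4$, with large constants that we have not optimized, and it does not cover smaller output sets. The upper bound concerns the floor only. We do not bound the sample size needed to learn the quantiles in (3), which need not lie in the same function space as $h^*$.

## A Proofs of the Bounds

The appendix proceeds in the following order.

- A.1 fixes notation and states three classical results.
- A.2 replaces a convex surrogate by a smooth one.
- A.3 bounds the information in its minimizer.
- A.4 constructs the code.
- A.5 and A.6 prove the two sides of Theorem 1.
- A.7 proves the remaining statements.

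### A.1 Notations and Definitions

Let $B=10^{10}$, $D=Bp$, $Q=[-1,1]^D$ and $\Omega=(-B,B)^D$. For $\theta\in Q$, define the probability density
$$f_\theta(x)=\mathbf 1_Q(x)\prod_{i=1}^D\frac{1+\theta_ix_i}2.$$
Each factor is a density on $[-1,1]$ bounded by $1$, with mean $\theta_i/3$ and second moment $1/3$. We write $\operatorname{MI}$ for mutual information, $\operatorname{vol}_k$ for $k$-dimensional Hausdorff measure, and $a\wedge b=\min(a,b)$. Matrix norms are operator norms.

Besides Hoeffding's inequality, we use the following results.

**(F1) Coarea formula** (Evans and Gariepy, 1992). If $U:\Omega\to\mathbb R^p$ is $C^1$ with derivative $U'$, and $g\ge0$ is measurable, then
$$\int_\Omega g\sqrt{\det(U'U'^\top)}\,dx=\int_{\mathbb R^p}\int_{U^{-1}(u)}g\ d\operatorname{vol}_{D-p}\,du.$$

**(F2) Cube sections** (Vaaler, 1979). Every $k$-dimensional section of a cube of side $1$ through its center has $k$-dimensional volume at least $1$.

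**(F3) Strong data processing** (Ahlswede and Gács, 1976). Let $(b_i,c_i)_{i\le D}$ be independent pairs of uniform signs with $\mathbb E[b_ic_i]=\delta$. If $c\to b\to U$ is a Markov chain, then $\operatorname{MI}(c;U)\le\delta^2\operatorname{MI}(b;U)$.

**Definition.** A map $U:\Omega\to\mathbb R^p$ is *regular* if there are an open convex set $O\subset\mathbb R^p$ and a smooth function $\Phi(u,x)=\Phi_0(u)+\sum_{i=1}^Dx_i\Phi_i(u)$ on $O\times\Omega$ such that:

- (a) the Hessian $A_u(x)=\nabla_u^2\Phi(u,x)$ satisfies $0\prec\frac12A_u(0)\preceq A_u(x)\preceq\frac32A_u(0)$ on $O\times\Omega$;
- (b) $U(x)\in O$ minimizes $\Phi(\cdot,x)$ for every $x\in\Omega$;
- (c) the $p\times D$ matrix $G(u)=(\nabla\Phi_1(u),\dots,\nabla\Phi_D(u))$ has rank $p$ at $u=U(x)$, for almost every $x\in\Omega$.

### A.2 Reduction to Regular Maps

**Lemma 1 (Smoothing).** *Let $\mathcal U\subset\mathbb R^p$ be convex with nonempty interior. Let $\Psi(u,x)=\sum_z\pi_z(x)L_z(u)$ be a finite sum, where each $L_z:\mathcal U\to[0,\infty)$ is convex and each $\pi_z$ is affine with $\frac12\pi_z(0)\le\pi_z\le\frac32\pi_z(0)$ on $\Omega$. For every $\eta>0$, there is a regular map $U:\Omega\to\mathcal U$ with*
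$$\Psi(U(x),x)\le\inf_u\Psi(u,x)+6\eta\qquad\text{for all }x\in Q.$$

**Proof.** *Localization.* The function $\Psi^*(x)=\inf_u\Psi(u,x)$ is finite and concave on $\Omega$, hence continuous. By convexity, the infimum may be taken over the interior of $\mathcal U$. Compactness of $Q$ then gives a finite set $S\subset\operatorname{int}\mathcal U$ with $\min_{u\in S}\Psi(u,x)\le\Psi^*(x)+\eta$ on $Q$. Choose a bounded open polytope $O\supset S$ whose closure lies in $\operatorname{int}\mathcal U$.

*Smoothing.* Mollify the $L_z$ into smooth convex functions near $\overline O$, so that the resulting sum $\tilde\Psi$ is within $\eta$ of $\Psi$ on $\overline O\times Q$. Let $\chi$ be the logarithmic barrier of $O$, shifted and scaled so that $\chi\ge0$ on $O$ and $\chi\le\eta$ on $S$. Its Hessian is positive definite, and it tends to infinity at the boundary. Set
$$\Phi(u,x)=\tilde\Psi(u,x)+\chi(u)+\langle y_0+Yx,u\rangle,$$
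where $(y_0,Y)\in\mathbb R^p\times\mathbb R^{p\times D}$ is small enough for the last term to be at most $\eta$ in absolute value on $\overline O\times Q$.

Condition (a) follows from the bounds on $\pi_z$. The function $\Phi(\cdot,x)$ has a unique minimizer $U(x)\in O$, which is smooth in $(x,y_0,Y)$ by the implicit function theorem. For $x\in Q$,
$$\Psi(U(x),x)\le\Phi(U(x),x)+2\eta\le\min_{u\in S}\Psi(u,x)+5\eta\le\Psi^*(x)+6\eta.$$

*Rank.* We have $G(u)=G_0(u)+Y$, where $G_0$ does not depend on $(y_0,Y)$. Fix $x$. The minimizer depends on $(y_0,Y)$ only through $y=y_0+Yx$, and the change of variables $(y_0,Y)\mapsto(y,Y)$ preserves Lebesgue measure. For fixed $y$, the matrix $G_0(U(x))+Y$ has rank $p$ for almost every $Y$. By Fubini's theorem, (c) holds for almost every $(y_0,Y)$. ∎

### A.3 Information in a Convex Minimizer

Fix a regular map $U$. By strict convexity, $U^{-1}(u)=F_u\cap\Omega$ for $u\in O$, where
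$$F_u=\{x\in\mathbb R^D:\ \nabla\Phi_0(u)+G(u)x=0\}.$$
This is a flat of dimension $D-p$ when $G(u)$ has rank $p$. On the set of such $u$, define
$$\lambda(du)=\frac{\det A_u(0)}{\sqrt{\det(G(u)G(u)^\top)}}\,du,\qquad W_u(x)=\frac{\det A_u(x)}{\det A_u(0)},\qquad[f]_u=\int_{F_u\cap\Omega}fW_u\,d\operatorname{vol}_{D-p}.$$
The implicit function theorem gives $U'(x)=-A_u(x)^{-1}G(u)$ at $u=U(x)$. Hence (F1) and (c) yield, for all measurable $f,\varphi\ge0$,
$$\int_\Omega f(x)\varphi(U(x))\,dx=\int\varphi(u)\,[f]_u\,\lambda(du).\tag{5}$$
Thus, if $x$ has density $f$, then $U(x)$ has density $[f]_u$ with respect to $\lambda$. Condition (a) gives
$$2^{-p}\le W_u\le(3/2)^p\quad\text{on }\Omega.\tag{6}$$

**Lemma 2 (Information inequality).** *Let $c$ be uniform on $\{\pm1\}^D$. Given $c$, let $x$ have density $f_{\delta c}$, with $0\le\delta\le1$. Every regular map satisfies*
$$\operatorname{MI}(c;U(x))\le2\delta^2p\log B.$$

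**Proof.** *1. The flats that meet $Q$ have small total mass.* Suppose $F_u$ contains a point $x_0\in Q$. The open cube of side $2B-2$ centered at $x_0$ lies in $\Omega$. By (F2) and (6), $[1]_u\ge2^{-p}(2B-2)^{D-p}$. On the other hand, (5) gives $\int[1]_u\,\lambda(du)=(2B)^D$. Since $D-p=(B-1)p$,
$$\lambda\{u:F_u\cap Q\ne\emptyset\}\le(4B)^p\Big(\frac B{B-1}\Big)^{(B-1)p}\le(12B)^p.$$

*2. The density on each flat is small.* Write $F_u=x_0+V\mathbb R^{D-p}$, where $V$ has orthonormal columns. By the Cauchy–Binet formula, some set $S$ of $D-p$ rows has $|\det V_S|\ge\binom Dp^{-1/2}$. Let $b\in\{\pm1\}^D$. Bound the factors of $f_b$ outside $S$ by $1$, and change variables to the coordinates in $S$. This gives
$$\int f_b(x_0+Vv)\,dv\le|\det V_S|^{-1}\le(3B)^{p/2}.$$
Together with (6) and step 1, we obtain
$$Z:=\int\max_b\,[f_b]_u\,\lambda(du)\le\big(18\sqrt3\,B^{3/2}\big)^p\le B^{2p}.$$

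*3. Conclusion.* Obtain $b$ from $c$ by flipping each sign independently with probability $(1-\delta)/2$, and draw $x$ from $f_b$. Given $c$, the density of $x$ is then $f_{\delta c}$. Each conditional density $[f_b]_u$ of $U(x)$ is at most $Z$ times the fixed probability density $\max_{b'}[f_{b'}]_u/Z$. Hence $\operatorname{MI}(b;U(x))\le\log Z$, and (F3) finishes the proof. ∎

### A.4 A Code That No Regular Map Decodes

Fix $\delta\in[0,1/2]$ and put $\tau=1/(50D)$. For a regular map, define
$$P_0(du)=[f_0]_u\,\lambda(du),\qquad\Lambda_u(c)=\frac{[f_{\delta c}]_u}{[f_0]_u}.$$
If $x$ has density $f_{\delta c}$, then $U(x)$ has law $\Lambda_u(c)P_0(du)$. Let $\mathcal I$ be the set of $u$ such that $G(u)$ has rank $p$ and $F_u$ meets $(1-\tau)Q$. Since $x\in F_{U(x)}$,
$$P_0(\mathcal I)\ge(1-\tau)^D\ge49/50.\tag{7}$$

**Lemma 3 (One net for all regular maps).** *There is a set $\mathcal N$ of positive functions on $\{\pm1\}^D$, depending only on $p$ and $\delta$, with $\log|\mathcal N|\le4D^3\log D$ and the following property. For every regular map and every $u\in\mathcal I$, some $\Lambda\in\mathcal N$ satisfies $\frac12\Lambda\le\Lambda_u\le2\Lambda$.*

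**Proof.** *Parameters.* Call $\omega=(x_0,V,S_1,\dots,S_D)$ admissible if:

- $x_0\in(1-\tau)Q$;
- $V\in\mathbb R^{D\times(D-p)}$ has orthonormal columns;
- the $S_i$ are symmetric $p\times p$ matrices with $\|\sum_ix_iS_i\|\le\frac12\|x\|_\infty$ for all $x$.

For $f$ supported in $Q$, define
$$[f]_\omega=\int f(x_0+Vv)\det\Big(I+\sum_i(x_0+Vv)_iS_i\Big)\,dv,\qquad\Lambda_\omega(c)=\frac{[f_{\delta c}]_\omega}{[f_0]_\omega}.$$
Every $\Lambda_u$ with $u\in\mathcal I$ has this form. Indeed, parametrize $F_u$ by $(x_0,V)$ and take $S_i=A_u(0)^{-1/2}\nabla^2\Phi_i(u)A_u(0)^{-1/2}$, which is admissible by (a).

An admissible $\omega$ has at most $D^3$ entries, all in $[-1,1]$. Divide each axis into at most $D^4$ intervals of length at most $\zeta=\tau^2/(3D)=1/(7500D^3)$. Choose one admissible parameter in each cell that contains one. Let $\mathcal N$ consist of the corresponding functions $\Lambda_\omega$.

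*Stability.* Let $\omega,\omega'$ be admissible and in the same cell. Let $f$ be $f_0$ or some $f_{\delta c}$. For $x=x_0+Vv\in Q$, put $x'=x_0'+(1-\tau)V'v$.

We have $\|v\|_1\le\sqrt D\,\|x-x_0\|_2\le2D$. In the sup norm, $x'$ is therefore within $3D\zeta=\tau^2$ of $\tau x_0+(1-\tau)x$, and this point lies in $(1-\tau^2)Q$. Hence $x'\in Q$ and $\|x'-x\|_\infty\le3\tau$. Since $\delta\le1/2$, it follows that $|\log f(x')-\log f(x)|\le3\tau D$. Moreover,
$$\Big\|\sum_ix_i'S_i'-\sum_ix_iS_i\Big\|\le\tfrac32\tau+Dp\zeta\le2\tau.$$
Both matrices inside the determinants have eigenvalues at least $1/2$. By Weyl's inequality, their log-determinants differ by at most $4\tau p$.

Finally, the map $v\mapsto(1-\tau)v$ has Jacobian at least $\exp(-2\tau D)$. Thus $[f]_{\omega'}\ge\exp(-9\tau D)[f]_\omega$, and the same holds with $\omega$ and $\omega'$ exchanged. The functions $\Lambda_\omega$ and $\Lambda_{\omega'}$ agree within a factor $\exp(18/50)\le2$. ∎

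**Lemma 4 (The code).** *Let $N_0$ be an integer with $D^4\le N_0\le\exp(D/3600)$, and let $\delta=30\sqrt{(\log N_0)/D}\le1/2$. There are $c_1,\dots,c_{N_0}\in\{\pm1\}^D$ such that:*

1. *$\langle c_i,c_j\rangle\le D/2$ for $i\ne j$;*
2. *$\big\|N_0^{-1}\sum_jc_jc_j^\top-I\big\|\le1$;*
3. *if $J$ is uniform on $\{1,\dots,N_0\}$ and $x$ has density $f_{\delta c_J}$ given $J$, then $\mathbb P\{d(U(x))\ne J\}\ge1/5$ for every regular map $U$ and every measurable $d$.*

**Proof.** *Choice of the code.* Draw the $c_j$ independently and uniformly, and put $K=N_0^{1/16}$. Write $\mathbb E_c$ for the uniform average over $\{\pm1\}^D$. We apply Hoeffding's inequality three times.

Property 1 fails with probability at most $N_0^2\exp(-D/8)$. Property 2 holds once all off-diagonal entries are at most $1/D$ in absolute value, which fails with probability at most $D^2\exp(-N_0/(2D^2))$. The property
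$$\frac1{N_0}\sum_j\big(\Lambda(c_j)\wedge K\big)\ \ge\ \mathbb E_c[\Lambda(c)\wedge K]-\frac1{25}\qquad\text{for all }\Lambda\in\mathcal N\tag{8}$$
fails with probability at most $\exp(4D^3\log D-2N_0^{7/8}/625)$.

Each of these probabilities is below $1/3$, by the bounds on $N_0$ and because $D\ge10^{10}$. Fix a code with all three properties.

*Truncation.* Let $U$ be any regular map. We have $\mathbb E_c\Lambda_u(c)=1$, so the mutual information in Lemma 2 equals
$$\int\mathbb E_c\big[\Lambda_u\log\Lambda_u-\Lambda_u+1\big]\,dP_0.$$
Since $\log K\ge2$, we have $t\log t-t+1\ge\frac12(t-K)_+\log K$ for all $t\ge0$. Lemma 2 therefore gives
$$\int\mathbb E_c(\Lambda_u-K)_+\,dP_0\le\frac{4\delta^2p\log B}{\log K}=\frac{57600\log B}B\le\frac1{100}.$$
With (7), this yields $\int_{\mathcal I}\mathbb E_c[\Lambda_u\wedge K]\,dP_0\ge0.97$.

*Conclusion.* For $u\in\mathcal I$, Lemma 3 and (8) give
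$$\frac1{N_0}\sum_j\big(\Lambda_u(c_j)\wedge K\big)\ \ge\ \frac14\,\mathbb E_c[\Lambda_u(c)\wedge K]-\frac1{50}.$$
Removing the index $d(u)$ lowers the left side by at most $K/N_0$. Hence
$$\mathbb P\{d(U(x))\ne J\}=\int\frac1{N_0}\sum_{j\ne d(u)}\Lambda_u(c_j)\,P_0(du)\ \ge\ \frac{0.97}4-\frac1{50}-\frac K{N_0}\ \ge\ \frac15.\qquad∎$$

### A.5 Lower Bound

**The hard problems.** Take a code from Lemma 4, a probability vector $(w_1,\dots,w_k)$, and numbers $r\in(0,1)$ and $a\in(0,1/(2B)]$. Let $v_0$ and $(v_{l,i})_{l\le k,\,i\le D}$ be orthonormal, and let $\Pi_l$ project onto the span of $(v_{l,i})_{i\le D}$. There are $k(4D+N_0)$ outputs, of two kinds:
$$\psi(l,i,\varsigma,\varsigma')=\varsigma r\,v_{l,i}+\varsigma'\sqrt{1-r^2}\,v_0\quad(\varsigma,\varsigma'=\pm1),\qquad\psi(l,j)=\frac1{\sqrt D}\sum_ic_{j,i}\,v_{l,i}.$$
The input is a pair $(l,x)$. The block $l$ has law $w$, and $(J,x)$ is drawn independently of $l$ as in Lemma 4. Given $(l,x)$, the output is $(l,i,\varsigma,\varsigma')$ with probability $(1+a\varsigma x_i)/(4D)$. Put $\sigma=ar/D$.

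**Lemma 5.** *This problem satisfies*
$$\frac{\sigma^2}4\sum_lw_l\Pi_l\preceq M\preceq\sigma^2\sum_lw_l\Pi_l,\qquad M+E=(1-r^2)\,v_0\otimes v_0+\frac{r^2}D\sum_lw_l\Pi_l.\tag{9}$$
*Every convex surrogate of dimension $p$ has floor at least $\frac13\sigma\sqrt{\log N_0}$ on it.*

**Proof.** *Covariances.* We have $h^*(l,x)=\sigma\sum_ix_iv_{l,i}$ and
$$\mathbb E[xx^\top]=\frac13I+\frac{\delta^2}9\Big(\frac1{N_0}\sum_jc_jc_j^\top-I\Big).$$
Property 2 of the code gives the bounds on $M$. The second part of (9) follows by computing $M+E=\mathbb E[\psi(z)\otimes\psi(z)]$.

*Margin.* Condition on $l$ and $J$. The score of $(l,j)$ is $\sigma X_j$, where $X_j=\langle x,c_j\rangle/\sqrt D$. The mean of $X_j$ is $10\sqrt{\log N_0}$ for $j=J$, and at most $5\sqrt{\log N_0}$ otherwise, by property 1.

By Hoeffding's inequality, a deviation of $2\sqrt{\log N_0}$ in a given direction has probability at most $N_0^{-2}$. All remaining outputs have score at most $\sigma$. With probability at least $1-1/N_0$, the output $(l,J)$ therefore beats every other output by at least $\sigma\sqrt{\log N_0}$.

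*Floor.* Consider any convex surrogate. We may assume that $\mathcal U$ has nonempty interior, by working in its affine hull and appending coordinates that $L$ and $d$ ignore.

Since $aB\le1/2$, Lemma 1 applies to the conditional surrogate risk in each block. It gives regular maps $U_1,\dots,U_k$ such that $g_\eta(l,x)=U_l(x)$ satisfies $R_L(g_\eta)\le\inf R_L+6\eta$. In each block, the decoder misses $(l,J)$ with probability at least $1/5$, by property 3. By (1),
$$\mathcal E(d\circ g_\eta)\ge2\sigma\sqrt{\log N_0}\,\Big(\frac15-\frac1{N_0}\Big)\ge\frac13\sigma\sqrt{\log N_0}.\tag{10}$$
This holds for every $\eta>0$ and every decoder $d$. ∎

**Proof of the lower bound in Theorem 1.** Since $N\ge(2D)^4$, we can set
$$k=\lfloor N^{1/4}/D\rfloor\ge2,\qquad N_0=\min\big\{\lfloor N/(2k)\rfloor,\ \lfloor\exp(D/3600)\rfloor\big\}.$$
From $N/(2k)\ge N^{3/4}D/2$, we get $N_0\ge D^4$ and $\log N_0\ge\frac34\min(p,\log N)$. The number of outputs is at most $2kN_0\le N$.

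For $l\le k$, let $\theta_l=\min(m_{lD+1},\nu_{lD+1}/p)$, and let $\Theta=\sum_l\theta_l$. The sequences are nonincreasing and $(k+1)D>N^{1/4}$, so
$$\min(1/p,D\Theta)\ge T_p(D,N^{1/4}).$$
If $\Theta=0$, there is nothing to prove. Otherwise take
$$w_l=\theta_l/\Theta,\qquad a=1/(2B),\qquad r^2=\tfrac12\min(1,Dp\Theta).$$
Then $w_lr^2/D\le p\theta_l$ and $w_l\sigma^2\le\theta_l$. By (9),
$$M\preceq\sum_lm_{lD+1}\Pi_l,\qquad E\preceq v_0\otimes v_0+\sum_l\nu_{lD+1}\Pi_l,$$
so Assumptions 2 and 3 hold. Finally, $\sigma^2=\min(1/p,D\Theta)/(8B^4p)$. Lemma 5 gives the claim with $\kappa_1=1/(96B^4)$. ∎

### A.6 Upper Bound

Fix a problem satisfying Assumptions 1–3. We may assume $|\mathcal Z|\ge2$.

*Quantiles.* Let $z_i(x)$ be the smallest output at which the conditional distribution function of $z$ reaches $t_i$. For fixed $x$, the $z_i(x)$ are independent draws from the conditional law of $z$. Put $\bar\psi=\frac1q\sum_i\psi(z_i(x))$. Averaging over $x$ and the levels,
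$$\mathbb E[h^*\otimes\bar\psi]=M,\qquad\mathbb E[\bar\psi\otimes\bar\psi]=M+E/q.$$
The residual $\xi=h^*-\Xi\bar\psi$ therefore satisfies $\mathbb E[\xi\otimes\bar\psi]=0$ and $\mathbb E[\xi\otimes\xi]=\Sigma$.

By this orthogonality, $\Sigma$ is dominated by the second moment of $h^*-\Xi'\bar\psi$ for every linear map $\Xi'$. The choices $\Xi'=0$ and $\Xi'=I$ give $\Sigma\preceq M$ and $\Sigma\preceq E/q$. Since $\operatorname{Tr}E\le1$, $\dim\mathcal Y\le N$ and $q\ge p/5$,
$$\mathbb E\|\Pi^\perp\xi\|^2=\sum_{j>q}\mu_j(\Sigma)\le5\,T_p(p/3,N).\tag{11}$$

*The floor.* For almost every choice of levels and almost every $x$, no $t_i$ is a value of the conditional distribution function. The conditional risk of (3) then has the unique minimizer
$$g^*(x)=\big(\Pi h^*(x),\ \Gamma\Pi^\perp h^*(x),\ (z_i(x))_{i\le q}\big).$$
The vector $y$ in (4) is continuous at this point, and there it satisfies $y-h^*=(\vartheta\Gamma^*\Gamma-I)\Pi^\perp\xi$.

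If $R_L(g_n)\to\inf R_L$, the conditional excess surrogate risks tend to zero almost surely along a subsequence. A finite convex function on a Euclidean space with a unique minimizer has all its minimizing sequences converging to that point. Hence $g_n(x)\to g^*(x)$ almost surely along the subsequence. The conditional excess risk is bounded, so the conditional form of (2) and the reverse Fatou lemma give
$$\mathcal F(L,d)\le4\,\mathbb E_x\max_z\big|\langle(\vartheta\Gamma^*\Gamma-I)\Pi^\perp\xi,\psi(z)\rangle\big|.\tag{12}$$

*The sketch.* If $\vartheta=0$, the maximum in (12) is at most $\|\Pi^\perp\xi\|$. If $\vartheta=1$, fix a unit vector $w$ and write $\psi(z)=\langle w,\psi(z)\rangle w+w_z$ with $w_z\perp w$. Then
$$\langle(\Gamma^*\Gamma-I)w,\psi(z)\rangle=\langle w,\psi(z)\rangle\big(\|\Gamma w\|^2-1\big)+\langle\Gamma w,\Gamma w_z\rangle.$$
Given $\Gamma w$, the last term is a centered Gaussian with variance at most $\|\Gamma w\|^2/q$. The expected maximum absolute value over $z$ is thus at most
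$$\sqrt{2/q}+\sqrt{2\log(2|\mathcal Z|)/q}\le4\sqrt{(\log|\mathcal Z|)/q}.$$

*Conclusion.* The matrix $\Gamma$ is independent of $\xi$. Averaging (12) over $\Gamma$ and the levels, and using (11) and the choice of $\vartheta$, shows that some realization has
$$\mathcal F(L,d)\le4\min\Big(1,\ 4\sqrt{(\log N)/q}\Big)\sqrt{5\,T_p(p/3,N)}.$$
The dimension is at most $3q\le p$. This proves the upper bound with $\kappa_2=6400$. ∎

### A.7 Remaining Statements

**Proof of Corollary 1.** Bounding the sum by each of its two arguments in turn gives $T_p(p/3,N)\lesssim\min(p^{1-s},p^{-e})=p^{1-\bar s}$. Conversely, $N^{1/4}\ge2Bp$, and the indices $Bp<j\le2Bp$ alone contribute a multiple of $p^{1-\bar s}$. The cap $1/p$ does not affect this order, because $\bar s>2$. Theorem 1 concludes. ∎

**Proof of Proposition 1.** For the reduced-rank surrogate, $R_L(g)-\inf R_L=\mathbb E\|g-Ph^*\|^2$. By (2), its floor is at most $4(\sum_{j>p}j^{-s})^{1/2}$.

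For the converse, let $v_0,\dots,v_{2p}$ be orthonormal and let $r^2=p(2p)^{-s}<1$. Take the $12p$ outputs embedded as $\pm v_i$ and $\pm rv_i\pm\sqrt{1-r^2}\,v_0$, for $1\le i\le2p$. The input is $(i,\varsigma)$, where $\varsigma$ is a uniform sign independent of $i$. Each $i\le p$ has probability $2/(3p)$, and each $i>p$ has probability $1/(3p)$. The observed output is $\varsigma rv_i\pm\sqrt{1-r^2}\,v_0$, with an independent uniform sign.

Then $h^*=\varsigma rv_i$. The operator $M$ has rank $2p$ and norm at most $(2p)^{-s}$, and $E$ has rank one and norm at most $1$. So the assumptions hold, and $P$ projects onto the span of $v_1,\dots,v_p$.

On the event $i>p$, which has probability $1/3$, we have $Ph^*=0$. Any decoder then returns a fixed output, whose mean score is zero by symmetry in $\varsigma$. The best score is $r$, so the floor is at least $2r/3\asymp p^{-(s-1)/2}$. ∎

**Proof of Remark 2.** The maps $g_\eta$ in (10) do not depend on the decoder. They converge pointwise to $g^*$ as $\eta\to0$, by Lemma 1 and uniqueness of the minimizer.

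Given $\varepsilon>0$, choose compact sets $K_z\subset d^{-1}(z)$ whose union contains $g^*$ with probability at least $1-\varepsilon$. Let $d'$ return the index of the nearest $K_z$. The sets are disjoint, so whenever $g^*$ lies in their union, $d'(g_\eta)=d(g^*)$ for small $\eta$. The loss is at most $4$, so applying (10) to $d'$ gives
$$\mathcal E(d\circ g^*)\ge\tfrac13\sigma\sqrt{\log N_0}-4\varepsilon.$$
Let $\varepsilon\to0$. ∎

**Proof of Remark 3.** Apply Lemma 5 with a single block, the same $N_0$ as in A.5, and
$$r^2=\tfrac12D(D+1)^{-e},\qquad a=\frac1{2B}D^{-(\bar s-e-1)/2}.$$
Then $\sigma^2\asymp D^{-\bar s}$ and $\sigma^2\le D^{-s}$. Assumptions 1–3 hold by (9), and the bound of Lemma 5 has the order stated in Corollary 1.

Take $\phi(x)=x/\sqrt D$ and $Hy=\sigma\sqrt D\sum_iy_iv_{1,i}$. Then $h^*=H\phi$ and $\|H\|_{\rm HS}=ar\le1$. For $\beta\in[1/s,1]$ we have $D\sigma^{2\beta}\le1$, so
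$$HH^*=D\sigma^2\Pi_1\preceq\sigma^{2-2\beta}\Pi_1\preceq4M^{1-\beta}.$$
Finally, (9) gives $E\succeq\frac{r^2}{2D}\Pi_1\succeq2^{-e-2}D^{-e}\Pi_1\succeq2^{-e-2}M^{e/s}$. ∎
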